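# From Threats to Licenses: A Complete Criterion for Transportability under Functional Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection diagram declares each causal mechanism either identical in two populations or free to differ arbitrarily. Extrapolation in practice usually rests on knowledge between these extremes: a treatment effect is not modified, two outcomes shift together, or confounding is stable although effects change. This paper determines when such knowledge licenses transport. We split each mechanism into its controlled response and a confounding term. Confounding may be shared at any set of variables, and the responses may obey any assumption that satisfies a connectedness condition. For every semi-Markovian diagram with finite variables, we read from the graph a list of parameters, called threats. We prove that a rational effect measure is transportable if and only if it is unaffected by the permitted changes in these parameters, and we construct the transport formula. For assumptions about the shifts of individual variables, the criterion becomes a polynomial-time graphical test for causal effects and risk differences.

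**Key words and phrases:** External validity, selection diagrams, effect modification, equi-confounding, completeness.

## 1. Introduction: Beyond the Worst Case

An experiment informs us about a new population only through what the two populations have in common. Pearl and Bareinboim (2014) made this precise with selection diagrams, and proposed replacing informal lists of threats to validity with formal licenses to transport. For the assumptions that selection diagrams express, their program has been carried through. Complete algorithms exist for one source (Bareinboim and Pearl, 2012, 2013) and for several sources with limited experiments (Bareinboim and Pearl, 2014; Lee, Correa and Bareinboim, 2020). Kivva et al. (2022) clarified the role of positivity in proofs of this kind.

These results concern a worst case, in which a mechanism that differs at all may differ in any way. Pearl and Bareinboim point beyond it twice. Their Section 6 anticipates further licenses from noninteractive or monotonic relationships. Their Section 4.1 distinguishes a change in how a variable responds to treatment from a change in how it is confounded with treatment, although a selection node cannot separate the two.

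Particular licenses of this sort are well known. They rely on homogeneous effect measures (Huitfeldt et al., 2019; Ung et al., 2026), knowledge of the outcome mechanism (Cinelli and Pearl, 2021), diagrams for interactions (Nilsson et al., 2021), or equi-confounding and negative controls (Sofer et al., 2016; Ghassami et al., 2022). That work supplies sufficient conditions for particular designs. It does not decide, for an arbitrary diagram and assumption, whether a license exists.

We answer this question for assumptions on *controlled responses*, the distributions $P(v_i\mid do(pa_i))$, combined with any pattern of shared confounding. An assumption may be nonlinear and may link different variables and different populations. The query may be a causal effect, a conditional effect, a risk difference, a risk ratio or an odds ratio. Theorem 1 gives a necessary and sufficient condition and a transport formula.

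Theorem 2 makes the condition graphical for assumptions about individual shifts, and contains the known completeness theorems for $P^*(y\mid do(x))$. It also shows that only one kind of partial knowledge about such a shift ever licenses a risk difference: absence of additive effect modification at a variable through which the whole effect passes. Shared confounding is much stronger. It makes every effect transportable even when every response differs.

The method is to use joint cumulants of the mechanisms as coordinates. We rely on the factorization of Tian and Pearl (2002) and the intrinsic sets of Richardson et al. (2023). The device of perturbing an unconfounded model with separate pieces of latent noise is adapted from Evans (2018), and one step uses a parity construction in the manner of Shpitser and Pearl (2006).

Section 2 reviews causal factors, and Section 3 gives four examples. Section 4 formalizes the assumptions and defines the threats. Section 5 proves the two criteria, and Section 6 discusses their limits.

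## 2. Preliminaries: Causal Models and Their Factors

### 2.1 Models and Interventions

Let $G$ be an acyclic causal diagram, with directed and bidirected edges, on a finite set $V$. Each variable has a fixed finite set of at least two values. Each bidirected edge $e$ carries an unobserved variable $U_e$, and these are independent.

After private noise is integrated out, the mechanism of variable $i$ is a kernel $k_i(v_i\mid pa_i,u)$ that involves $u$ only through the edges at $i$. All kernels are assumed strictly positive. For $C\subseteq V$, put

$$Q[C]=E_U\prod_{i\in C}k_i(v_i\mid pa_i,U),\qquad Q[\varnothing]=1. \tag{2.1}$$

This is a function of the variables in $C\cup pa(C)$. An experiment on $Z$, run at all values of $Z$ and recording all other variables, reveals $Q[V\setminus Z]$. Passive observation is the case $Z=\varnothing$.

Fix disjoint sets $X$ of treatments and $Y$ of outcomes. Let $D$ consist of $Y$ and its ancestors in the diagram with $X$ deleted. Then

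$$P(y\mid do(x))=\sum_{v_{D\setminus Y}}Q[D]. \tag{2.2}$$

We call this array, over all $x$ and $y$, the *effect table*.

### 2.2 Peeling and Hulls

A *cluster* is a nonempty set that is connected by the bidirected edges inside it. The *districts* of $C$ are its maximal clusters. A *sink* of $C$ is a member with no child in $C$. From (2.1),

$$Q[C]=\prod_{A\text{ a district of }C}Q[A],\qquad \sum_{v_h}Q[C]=Q[C\setminus h]\quad\text{for each sink }h\text{ of }C. \tag{2.3}$$

To *peel* a cluster is to delete a sink and take a district of the remainder. Let $\mathcal P(C)$ consist of the districts of $C$ and everything obtained from them by repeated peeling. These are the intrinsic sets of the subgraph on $C$.

**Lemma 1** (Tian and Pearl, 2002). *The factor $Q[C]$ determines $Q[A]$ for every $A\in\mathcal P(C)$.*

*Proof.* List $C$ in causal order, and let $C_t$ be its first $t$ members. Summing out sinks gives every $Q[C_t]$. By (2.3), the factor of a district $A$ is the product of $Q[C_t]/Q[C_{t-1}]$ over the positions $t$ of the members of $A$. Now sum out a sink of $A$ and repeat. ∎

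Call a cluster $J$ *rooted at* $A$ if it contains $A$ and all its sinks lie in $A$. Every member of $J$ then has a directed path to $A$ inside $J$.

**Lemma 2.** *Let $A\subseteq C$ be a cluster. A cluster $J\subseteq C$ rooted at $A$ lies in every member of $\mathcal P(C)$ that contains $A$. There is a least member of $\mathcal P(C)$ containing $A$, the hull $H_C(A)$. It is rooted at $A$ and computable in polynomial time.*

*Proof.* Follow a sequence of peelings that retains $A$. The initial district contains $J$. A deleted sink lies outside $A$, so it cannot belong to $J$, of which it would be a sink. Being connected, $J$ stays in the district that contains $A$. This proves the first claim.

Next, delete sinks outside $A$ for as long as possible, always keeping the district of $A$. The result belongs to $\mathcal P(C)$ and is rooted at $A$. By the first claim it is the least member containing $A$. ∎

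## 3. Partial Invariance: Motivating Examples

In these examples $P$ refers to a source where experiments are possible, and $P^*$ to a target that is only observed. In none of them does the ordinary selection diagram license transport.

**Example 1.** Let $Z\to X\to Y$, $Z\to Y$ and $X\leftrightarrow Y$, with $Y$ binary. Every mechanism may differ, but the shift

$$P^*(Y=1\mid do(x),z)-P(Y=1\mid do(x),z)$$

is assumed not to depend on $x$. The target risk difference is then

$$\sum_z\big[P(Y=1\mid do(x),z)-P(Y=1\mid do(x'),z)\big]P^*(z). \tag{3.1}$$

Could a cleverer use of the target data recover the two risks separately? Would a common odds ratio, or monotonicity, serve in place of additivity?

**Example 2.** Take the surrogate endpoint model $X\to Z\to Y$, $X\to Y$, $X\leftrightarrow Y$, and add confounding $X\leftrightarrow Z$. The mechanism of $Y$ is shared. Treatment uptake and the response of $Z$ may change, by amounts that do not depend on the hidden confounders. We shall see that

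$$P^*(y\mid do(x))=\sum_zP(y\mid do(x),z)\Big\{P^*(z\mid x)-\frac{P(x)}{P^*(x)}\big[P(z\mid x)-P(z\mid do(x))\big]\Big\}. \tag{3.2}$$

Here the experiment measures a confounding bias, which is rescaled and removed from the target association.

**Example 3.** Add to Example 1 an unconfounded binary control outcome $N$ whose only parent is $Z$. Assume that, in each stratum, the risk of $Y$ shifts by the same amount as the risk of $N$. Then

$$P^*(Y=1\mid do(x))=\sum_z\big[P(Y=1\mid do(x),z)+P^*(N=1\mid z)-P(N=1\mid z)\big]P^*(z).$$

This license links two mechanisms, one of which has no influence on $Y$.

**Example 4.** Let $X\leftrightarrow Z_1\leftrightarrow Z_2$, $X\to Z_2$ and $Z_1\to Y\leftarrow Z_2$, with no mechanism shared. The effects of $X$ on $Z_1$ and on $Z_2$ are identifiable, but the joint effect is not. If $P^*(y\mid z_1,z_2)$ is additive in $z_1$ and $z_2$, the joint effect is not needed:

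$$P^*(y\mid do(x))=\sum_{z_1,z_2}P^*(y\mid z_1,z_2)\,P^*(z_1)\,P^*(z_2\mid x). \tag{3.3}$$

Would any weaker assumption on the responses do?

## 4. Formalizing Functional Assumptions

### 4.1 Responses and Confounding

Every mechanism decomposes as

$$k_i=p_i+b_i,\qquad p_i(v_i\mid pa_i)=E_Uk_i=P(v_i\mid do(pa_i)).$$

We call $p_i$ the *response* and $b_i$ the *confounding term*. A variable with no bidirected edge has $b_i=0$.

All populations use the same diagram and the same law of $U$. A difference in the law of some $U_e$ can be absorbed into the mechanisms at its two endpoints.

**Definition 1** (Transport problem). A transport problem has a target population $*$, finitely many sources, and the following ingredients.

1. Each source $\pi$ has a set $B_\pi\subseteq V$ outside which confounding is shared: $b_i^\pi=b_i^*$ for $i\notin B_\pi$. We put $B_*=\varnothing$.
2. Some sources are *laboratories*, which supply all their interventional distributions.
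3. The other sources, and the target itself, are *field populations*. A field population obeys an ordinary selection diagram, $k_i^\pi=k_i^*$ for $i\notin B_\pi$. It supplies $Q^\pi[V\setminus Z]$ for a given list of sets $Z$. Each such pair $(\pi,Z)$ is a *study*.
4. The *assumption* is an arbitrary nonempty set $\mathcal M$ of permitted values for the joint list of all responses in the target and the laboratories.

A family of models meeting these conditions is *admissible*.

The setting of Pearl and Bareinboim (2014, Definition 5) has one laboratory and the single study $(*,\varnothing)$. There $B$ is the set of variables receiving a selection node, and $\mathcal M$ states that $p_i^*=p_i$ outside $B$.

An *effect measure* is a ratio $R=f/g$ of polynomials in the entries of the target effect table, where $g$ does not vanish on positive probability tables. Conditional effects $P^*(y\mid do(x),z)$ are covered by counting $Z$ among the outcomes.

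**Definition 2** (Transportability). The measure $R$ is *transportable* if any two admissible families that supply the same data give it the same value.

### 4.2 Cumulant Coordinates

For fixed $v$, the kernels are random variables through $U$. Let $\kappa_A$ be the joint cumulant of $(k_i:i\in A)$, so that $\kappa_{\{i\}}=p_i$.

We use standard properties of joint cumulants (McCullagh, 1987, Chapter 2). They are multilinear, and they vanish when their arguments split into two independent groups. Those of order at least two are unchanged by adding constants to the arguments. Finally, the expectation of a product is the sum, over partitions of its factors, of the products of their cumulants. Hence

$$Q[C]=\sum_{\sigma}\ \prod_{A\in\sigma}\kappa_A, \tag{4.1}$$

where $\sigma$ ranges over partitions of $C$ into clusters. This system is triangular, so the factors also determine the $\kappa_A$.

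From now on, "cumulant" means $\kappa_A$ for a cluster with $|A|\ge2$. A cumulant depends only on the confounding terms, so

$$\kappa_A^\pi=\kappa_A^*\quad\text{whenever }A\cap B_\pi=\varnothing. \tag{4.2}$$

Let $W_A$ be the space of functions of $v_{A\cup pa(A)}$ that sum to zero over $v_h$ for each sink $h$ of $A$. Summing over such a $v_h$ replaces $k_h$ by the constant 1, so $\kappa_A\in W_A$.

A *point* $\theta=(p,\kappa)$ is any list of positive responses together with arbitrary elements $\kappa_A\in W_A$. It need not come from a model. Define $Q_\theta$ by (4.1) and the table of $\theta$ by (2.2).

Both identities (2.3) remain true for points. The first holds because every cluster in $C$ lies in one district. For the second, only the block containing $h$ involves $v_h$, and it sums to one if it is a singleton and to zero otherwise. Note also that $Q_\theta[C]$ involves only coordinates indexed by subsets of $C$.

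The next lemma, proved in the Appendix, shows that small cumulants obey no constraint other than (4.2).

**Lemma 3** (Realization). *For each $c>0$ there is $\varepsilon>0$ with the following property. Suppose each population is assigned a point, all response entries are at least $c$, all cumulant entries are at most $\varepsilon$ in absolute value, and (4.2) holds. Then these points come from models with positive kernels and a common finite $U$, in which $b_i^\pi=b_i^*$ for $i\notin B_\pi$.*

Let $\mathcal F$ be a family of clusters closed under peeling. Functions $q_A(v_{A\cup pa(A)})$, $A\in\mathcal F$, are *coherent* if

$$\sum_{v_h}q_A=\prod_{A'\text{ a district of }A\setminus h}q_{A'}\quad\text{for every sink }h\text{ of }A. \tag{4.3}$$

The factors of any point are coherent.

**Lemma 4** (Adjustment). *Let $(q_A)_{A\in\mathcal F}$ be coherent. Let $\mathcal F'\subseteq\mathcal F$ contain no singleton and be closed under taking supersets within $\mathcal F$. Suppose $Q_\theta[A]=q_A$ for $A\in\mathcal F\setminus\mathcal F'$. Then exactly one point agrees with $\theta$ outside the cumulants indexed by $\mathcal F'$ and has factors $q_A$ on all of $\mathcal F$. Its coordinates are polynomials in $\theta$ and $q$.*

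*Proof.* Treat the sets $A\in\mathcal F'$ in order of increasing size. When $A$ is reached, all smaller members of $\mathcal F$ have the required factors. By (2.3) and (4.3), the discrepancy $q_A-Q[A]$ therefore lies in $W_A$.

Now $Q[A]$ equals $\kappa_A$ plus terms indexed by proper subsets of $A$. Adding the discrepancy to $\kappa_A$ is thus the unique way to correct it. This alters only the factors of supersets of $A$. ∎

### 4.3 Threats

**Definition 3** (Threats).

- A cluster is *accessible* if, for some study $(\pi,Z)$, it belongs to $\mathcal P(V\setminus Z)$ and avoids $B_\pi$. Write $\mathcal K$ for the family of accessible clusters.
- A cluster is *calibrated* if it is a singleton or avoids $B_\pi$ for some laboratory $\pi$.
- A variable is *pinned* if it lies in a cluster that is both accessible and calibrated.
- A cluster is *exposed* if every accessible cluster containing it meets $X$.

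The *threats* are the responses $p_i$ with $i\in D$ unpinned and $\{i\}$ exposed, and the cumulants $\kappa_A$ with $A\subseteq D$ exposed and uncalibrated.

The threats depend on neither $\mathcal M$ nor $R$. The family $\mathcal K$ is closed under peeling. Calibration passes to subclusters, and exposure passes to superclusters.

**Lemma 5.** *The data determine the target's accessible factors, its calibrated cumulants and its pinned responses.*

*Proof.* The first claim follows from Lemma 1, because $Q^\pi[I]=Q^*[I]$ when $\pi$ is a field population and $I$ avoids $B_\pi$. The second is (4.2).

For the third, let $I$ be accessible and calibrated, with sink $h$. The districts of $I\setminus h$ are also accessible and calibrated, so by induction on $|I|$ their responses are known. Sorting (4.1) by the block containing $h$ gives

$$p_h^*=\frac{Q^*[I]-\sum_{A}\kappa_A^*\,Q^*[I\setminus A]}{Q^*[I\setminus h]}, \tag{4.4}$$

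where $A$ ranges over clusters with $h\in A\subseteq I$ and $|A|\ge2$. The factors of subsets of $I\setminus h$ are known from (4.1), and the denominator is positive. ∎

**Lemma 6.** *Let $A\in\mathcal P(D)$.*

(a) *Either $A$ is exposed, or it is accessible and contains no threat.*

(b) *If $A$ is calibrated, then no cumulant inside $A$ is a threat, and each response inside $A$ is pinned or is a threat.*

*Proof.* Suppose a cluster $A'\subseteq A$ is not exposed. Then it lies in an accessible cluster $I\in\mathcal P(V\setminus Z)$ that avoids $X$. The hull $J=H_{V\setminus Z}(A')$ lies in $I$, so it too is accessible and avoids $X$. Every member of $J$ has a directed path inside $J$ to $A'\subseteq D$, and hence $J\subseteq D$. Lemma 2, applied in $D$, now gives $J\subseteq A$.

For (a), take $A'=A$. Then $A=J$ is accessible, and since it avoids $X$, none of its subclusters is exposed.

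For (b), every subcluster of $A$ is calibrated, which gives the claim about cumulants. If $\{i\}\subseteq A$ is not exposed, take $A'=\{i\}$. The resulting $J$ is accessible and calibrated, so $i$ is pinned. ∎

A *fiber* of $\mathcal M$ is the set of lists $p^*$ that $\mathcal M$ permits once the laboratory responses and the pinned target responses are given. By Lemma 5, the data identify the fiber in which the target lies.

Fibers are connected whenever $\mathcal M$ is convex, or becomes convex after a homeomorphic change of scale for each response. This covers linear equalities and inequalities on the risk, log-risk or log-odds scale.

## 5. Transportability under Functional Assumptions: A Complete Criterion

### 5.1 The General Criterion

For two points, write $\theta\approx\theta'$ if $f(\theta)g(\theta')=f(\theta')g(\theta)$, where $f$ and $g$ are evaluated on their tables.

**Definition 4.** The measure $R$ *withstands the threats* if the following holds for all points $\theta=(p,\kappa)$ and $\theta'=(p',\kappa')$ with $p$ and $p'$ in a common fiber. If $\tilde\theta$ takes its threat coordinates from $\theta'$ and all other coordinates from $\theta$, then $\tilde\theta\approx\theta$.

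This is an identity for the explicit expression given by (2.2) and (4.1). It involves no latent variables, and it does not require $\tilde\theta$ to reproduce the data.

**Theorem 1.** *If $R$ withstands the threats, then it is transportable. If the fibers of $\mathcal M$ are connected, the converse also holds.*

*When $R$ withstands the threats, it is computed as follows. Choose any $p'$ in the fiber identified by the data. Define $q_A$ for $A\in\mathcal P(D)$, in order of increasing size, by these rules.*

1. *If $A$ is accessible, take $q_A=Q^*[A]$ from Lemma 5.*
2. *If $A$ is calibrated but not accessible, compute $q_A$ by (4.1) from $p'$ and the laboratory cumulants.*
3. *Otherwise, take any function of $v_{A\cup pa(A)}$ that satisfies (4.3). One always exists.*

*Then $R$ equals $f/g$ evaluated on the table*

$$\sum_{v_{D\setminus Y}}\ \prod_{A\text{ a district of }D}q_A, \tag{5.1}$$

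*for any choices that make $g$ nonzero. Such choices exist.*

*Proof of sufficiency.* Let $\theta=(p,\kappa)$ be the true target point, and replace its threat responses by those of $p'$. By Lemma 6, the new point has factor $q_A$ on every set treated by rule 1 or rule 2. Here we use that $p$ and $p'$ agree on pinned variables. None of these sets contains a threat cumulant.

A set $A$ treated by rule 3 is uncalibrated, and it is exposed by Lemma 6(a). Thus $\kappa_A$ is a threat. Proceed through these sets as in Lemma 4. When $A$ is reached, the current factor $Q[A]$ satisfies (4.3), so a choice exists. Any other choice differs from it by an element of $W_A$, which we add to $\kappa_A$.

We arrive at a point $\tilde\theta$ of the kind described in Definition 4, whose table is (5.1). Hence $\tilde\theta\approx\theta$, which proves the formula. Choosing $p'=p$ and the true factors in rule 3 makes $g$ nonzero. The available choices depend only on the data, so $R$ is transportable.

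*Proof of necessity.* Suppose $R$ is transportable. Fix a fiber $\Phi$ together with the laboratory responses that define it. Call two points with responses in $\Phi$ *matched* if they have the same calibrated cumulants and the same accessible factors. Steps 1–3 show that matched points satisfy $\theta\approx\theta'$. Step 4 deduces the condition of Definition 4.

*Step 1: Parametrizing matched points.* Take $p,p'\in\Phi$ and any $\kappa$. Let $\eta$ be any list of cumulants supported on clusters that are neither calibrated nor accessible.

The points $(p,\kappa)$ and $(p',\kappa+\eta)$ have equal factors on each calibrated member of $\mathcal K$, because all its variables are pinned. Apply Lemma 4 to the second point, with $\mathcal F=\mathcal K$ and $\mathcal F'$ the uncalibrated members. This produces a point

$$\big(p',\Psi_{p,p'}(\kappa,\eta)\big)$$

matched with $(p,\kappa)$. The map $\Psi$ is polynomial in all its arguments. The uniqueness in Lemma 4 has three consequences:

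- Every point with responses $p'$ that is matched with $(p,\kappa)$ has this form.
- $\Psi_{p,p}(0,0)=0$.
- $\Psi_{p,p'}(\cdot,0)$ is a bijection, with inverse $\Psi_{p',p}(\cdot,0)$.

*Step 2: Nearby responses.* Put $\theta=(p,\kappa)$ and $\theta'=(p',\Psi_{p,p'}(\kappa,\eta))$. We construct two families of points with identical data.

In the first family, every field population, including the target, has point $\theta$. Each laboratory has its fixed responses and the cumulants $\kappa$.

In the second family, the laboratories are unchanged and the target has point $\theta'$. For any other field population $\pi$, start from $\theta'$ and reset the responses in $B_\pi$ to those of $p$. Let $\mathcal F$ be the union of $\mathcal P(V\setminus Z)$ over the studies of $\pi$, and let $\mathcal F'$ consist of its nonsingleton members that meet $B_\pi$. A member outside $\mathcal F'$ either avoids $B_\pi$, and is then accessible, or is a singleton in $B_\pi$. In both cases it already has factor $Q_\theta[A]$. Lemma 4 makes this true on all of $\mathcal F$, changing only cumulants that meet $B_\pi$.

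Both families satisfy (4.2) and $\mathcal M$, and each field population has the target's responses outside its set $B_\pi$. By (2.3), the two families supply the same data.

All their cumulants are polynomials in $(p',\kappa,\eta)$ that vanish at $(p,0,0)$. For $p'$ near $p$ and $(\kappa,\eta)$ in a small ball, Lemma 3 therefore turns both families into admissible families of models. Transportability gives $\theta\approx\theta'$. For fixed $p$ and $p'$, this is a polynomial identity in $(\kappa,\eta)$ that holds on a ball, so it holds for all $(\kappa,\eta)$.

*Step 3: The whole fiber.* Write $p\sim p'$ if $\theta\approx\theta'$ for all matched points with responses $p$ and $p'$. This relation is symmetric. By Step 2, $p\sim p'$ for every $p'\in\Phi$ sufficiently near $p$, including $p$ itself.

For transitivity, suppose $p\sim p'\sim p''$, and put

$$\theta=(p,\kappa),\qquad\theta'=\big(p',\Psi_{p,p'}(\kappa,0)\big),\qquad\theta''=\big(p'',\Psi_{p,p''}(\kappa,\eta)\big).$$

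These points are matched, so $\theta\approx\theta'\approx\theta''$. It follows that $\theta\approx\theta''$ wherever $g(\theta')\ne0$.

The point $(p',0)$ has a positive table, and $\Psi_{p,p'}(\cdot,0)$ is onto. Hence $g(\theta')$ is a nonzero polynomial in $\kappa$. So $\theta\approx\theta''$ holds on a dense set of $(\kappa,\eta)$, and therefore everywhere.

Thus $\sim$ is an equivalence relation with open classes. Since $\Phi$ is connected, there is only one class.

*Step 4: Changing the threats alone.* Let $\theta=(p,\kappa)$, $p'$ and $\tilde\theta$ be as in Definition 4. On $\mathcal F=\mathcal K\cup\mathcal P(D)$, prescribe

$$q_A=Q_\theta[A]\quad(A\in\mathcal K),\qquad q_A=Q_{\tilde\theta}[A]\quad(A\in\mathcal P(D)).$$

A set in both families is not exposed and contains no threat, so the two prescriptions agree there. Each family is closed under peeling, so $q$ is coherent.

The point $(p',\kappa)$ has factor $q_A$ on every calibrated member of $\mathcal F$. For members of $\mathcal K$, this holds because their variables are pinned. For members of $\mathcal P(D)$, it follows from Lemma 6(b).

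Adjust the uncalibrated members by Lemma 4. The resulting point is matched with $\theta$ and has the same table as $\tilde\theta$. Step 3 now gives $\theta\approx\tilde\theta$. ∎

**Remark.** Connectedness cannot simply be omitted. Take binary $X\to Y$ with $X\leftrightarrow Y$ and no sources. Assume that $P^*(Y=1\mid do(x))$ is either $0.1$ for both $x$ or $0.9$ for both $x$. The response $p_Y$ is a threat, and the effect changes with it. Yet $P^*(x,y)\le P^*(y\mid do(x))$ forces $P^*(Y=1)\le0.2$ in the first case and $P^*(Y=1)\ge0.8$ in the second, so the data decide between them.

**Corollary 1.** *Suppose the target is passively observed and some laboratory has $B_\pi=\varnothing$. Then every effect measure is transportable, with no assumption on the responses. Writing $Q$ for that laboratory's factors,*

$$Q^*[C]=\sum_{T\subseteq C}Q[C\setminus T]\prod_{i\in T}\delta_i. \tag{5.2}$$

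*With the variables numbered in causal order, the shifts $\delta_i=p_i^*-p_i^\pi$ are given recursively by*

$$\delta_i=\frac{P^*(v_1,\dots,v_i)-\sum_{T\subseteq\{1,\dots,i-1\}}Q[\{1,\dots,i\}\setminus T]\prod_{j\in T}\delta_j}{P^*(v_1,\dots,v_{i-1})}. \tag{5.3}$$

*Proof.* Every district of $V$ is accessible and every cluster is calibrated, so there are no threats. Since $k_i^*=k_i^\pi+\delta_i$, expanding (2.1) gives (5.2). For $C=\{1,\dots,i\}$, the terms with $i\in T$ add up to $\delta_iP^*(v_1,\dots,v_{i-1})$, which gives (5.3). ∎

**Example 5.** Example 2 has $B=\varnothing$, and the source gives

$$\kappa_{\{X,Z\}}=P(x)\big[P(z\mid x)-P(z\mid do(x))\big].$$

Equation (4.4) shows that $p_Z^*$ is the expression in braces in (3.2). The districts of $D$ are $\{Z\}$ and $\{Y\}$, and $p_Y$ is shared, which proves (3.2).

In Example 3 the only threat is $p_Y$. The control $N$ is pinned, so the assumption fixes $p_Y$ within each fiber.

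**Example 6.** In Example 4 every variable is pinned, and the only threat is $\kappa=\kappa_{\{Z_1,Z_2\}}$. It enters the table through

$$\sum_{z_1,z_2}\kappa(x,z_1,z_2)\,p_Y^*(y\mid z_1,z_2).$$

Here $\kappa$ is an arbitrary function that sums to zero over $z_1$ and over $z_2$. The sum vanishes for all such $\kappa$ exactly when $p_Y^*$ is additive. An assumption on the responses therefore licenses the effect if and only if it implies this additivity. Choosing the product of the margins in rule 3 gives (3.3).

### 5.2 A Graphical Criterion

Many assumptions describe how each variable shifts while leaving the form of the target's responses open.

**Definition 5** (Shift assumption). We call $\mathcal M$ a *shift assumption* if it is a product of one condition for each variable, its fibers are connected, and the permitted values of each $p_i^*$ affinely span all kernels for that variable. Let $L_i$ be the linear span of the differences between two target responses of $i$ that are permitted with the same laboratory responses.

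For instance, an invariant response has $L_i=0$. If the shift may depend only on certain parents, then the members of $L_i$ depend only on those parents and on $v_i$.

A *treatment path* is a directed path that starts in $X$ and has all its other nodes in $D$. Let $\Lambda$ consist of $X$ and all nodes on treatment paths. We assume that some treatment path ends in $Y$, since otherwise all risk differences are zero.

**Theorem 2.** *Let $\mathcal M$ be a shift assumption.*

(a) *The table $P^*(y\mid do(x))$ is transportable if and only if no district of $D$ is both exposed and uncalibrated, and $L_i=0$ for every threat $p_i$.*

(b) *All differences $P^*(y\mid do(x))-P^*(y\mid do(x'))$ are transportable if and only if no district of $D$ is both exposed and uncalibrated, and every threat $p_i$ with $L_i\ne0$ satisfies both of the following:*

1. *The variable $i$ lies on every treatment path that ends in $Y$.*
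2. *No member of $L_i$ depends on a parent in $\Lambda$.*

*Given which spaces $L_i$ vanish and which parents they involve, both conditions can be tested in polynomial time.*

*Proof.* The condition on districts says exactly that no cumulant is a threat. By (4.1), adding $\delta$ to $p_i$ changes the table by

$$\sum_{v_{D\setminus Y}}\delta\cdot Q_\theta[D\setminus i]. \tag{5.4}$$

*Sufficiency.* In (a) no threat can change, so Theorem 1 applies. In (b), change the threats one at a time. Let $E$ be the set of nodes of $D\setminus i$ reached by treatment paths that avoid $i$. By condition 1, $E$ is disjoint from $Y$. By condition 2, $\delta$ involves neither $E$ nor $X$.

The set $E$ contains every child in $D\setminus i$ of a node of $E\cup X$. It can therefore be summed out of (5.4), one sink at a time, and what remains does not involve $x$. So no difference changes, and Theorem 1 applies again.

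*Necessity.* By Theorem 1, it suffices to exhibit a permitted change in one threat that alters the query. The alteration is affine in each of the other responses. By Definition 5, we may therefore take those responses to be arbitrary normalized arrays, including deterministic or signed ones. Set the other cumulants to zero, and label two values of each variable 0 and 1.

Suppose first that $\kappa_A$ is a threat. For each $j\in D\setminus Y$, select one edge to a child in $D$. Also select one edge from some $X_0\in X$ into $D$. Put $\chi=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}$ and

$$\varphi_j=\tfrac12\chi(v_j)\prod_{l\to j\text{ selected}}\chi(v_l).$$

For $j\in D\setminus A$, let $p_j$ be the uniform kernel plus $\varphi_j$. Change $\kappa_A$ by $\prod_{j\in A}\varphi_j$, which lies in $W_A$. Multiply the resulting change in the table by $\prod_{j\in Y}\chi(v_j)$, sum over $y$, and expand the $p_j$.

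Since $\chi$ sums to zero, a surviving term must use $\varphi_j$ at every $j\in Y$. It must also use $\varphi_l$ whenever it uses $\varphi_j$ and $l\to j$ is a selected edge with $l\in D$. Thus it uses $\varphi_j$ at every $j\in D$, and the total is $\chi(x_0)$. This depends on $x$, so neither the table nor its differences are transportable.

Next let $p_i$ be a threat and let $0\ne\delta\in L_i$, with $\delta(v_i^0\mid pa_i^0)\ne0$. Hold the parents of $i$ at $pa_i^0$, and let a directed path in $D$ relay the indicator of $v_i=v_i^0$ to $Y$. The probability that the relayed bit is 1 changes by $\delta(v_i^0\mid pa_i^0)$. This completes (a).

Suppose condition 2 fails for $\delta$. Take a shortest treatment path to a parent $j$ on which $\delta$ depends, allowing length zero if $j\in X$. Then $\delta$ does not depend on the earlier nodes of this path. Choose $v_i^0$ and two parent configurations, differing only at $j$, at which $\delta$ differs. Let the path relay one bit of the treatment so as to switch $j$ between its two values. Hold the other relevant parents fixed, and relay the indicator of $v_i=v_i^0$ to $Y$ as before. The change in the table then depends on $x$.

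Finally, suppose condition 2 holds but some treatment path from $X_0$ to $Y$ avoids $i$. Hold the parents of $i$ outside $\Lambda$ at their values in $pa_i^0$. Follow a second directed path in $D$ from $i$ until it meets the first path or $Y$. Feed the two paths the indicators of $x_0=1$ and of $v_i=v_i^0$, and let each later node compute the conjunction of the bits it receives. The probability that all terminal bits equal 1 changes by $\mathbf 1\{x_0=1\}\,\delta(v_i^0\mid pa_i^0)$. This depends on $x$, which completes (b).

*Complexity.* By Lemma 2, a cluster $A$ is exposed exactly when $H_{V\setminus Z}(A)$ meets $X\cup B_\pi$ for every study $(\pi,Z)$ with $A\cap Z=\varnothing$. A variable $i$ is pinned exactly when, for some study with $i\notin Z$, the hull of $\{i\}$ is calibrated and avoids $B_\pi$. Only the districts and singletons of $D$ need to be examined. ∎

For an ordinary selection diagram, part (a) says that each district of $D$ is accessible or free of selection nodes. This is the criterion of Bareinboim and Pearl (2012, 2013). With field populations only and no assumption, it says that each district of $D$ is accessible. This is the criterion of Lee, Correa and Bareinboim (2020) for unconditional effects.

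**Example 7.** In Example 1 the only threat is $p_Y$. It satisfies conditions 1 and 2, which confirms (3.1). Since $L_Y\ne0$, no use of the target data recovers the separate risks. If additivity is replaced by a common odds ratio, a common risk ratio or monotonicity, then some member of $L_Y$ depends on $x$, and the risk difference is not transportable either.

**Example 8.** In Example 2, allow the confounding term of the treatment to differ, so that $B=\{X\}$. Then $Z$ is no longer pinned, $p_Z$ is a threat, and the effect is not transportable. In an ordinary selection diagram, a difference in treatment assignment can be ignored (Pearl and Bareinboim, 2014, Corollary 2). Under partial invariance it can decide the answer.

## 6. Conclusions

The diagram, the available studies and the pattern of shared confounding determine one list of threats. This list serves for every assumption on the responses with connected fibers and for every rational effect measure. An assumption is a license exactly when it makes the measure insensitive to the variation it still permits in those parameters. An investigator can therefore write down the threats first and then ask what knowledge would remove them, as in Example 6.

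The results have three limits. First, variables are finite, kernels are positive, and each study records all variables. Second, functional assumptions connect the target only to sources with a full range of experiments, while other sources enter through ordinary selection diagrams. Third, a confounding term is either shared or unrestricted.

The last limit means that we have not characterized assumptions imposed within strata of a hidden confounder, such as rank preservation or the absence of unmeasured effect modifiers. For these, the sufficient half of Theorem 1 still applies to whatever they imply about responses, but further licenses may exist.

## Appendix

*Proof of Lemma 3.* We first show that $W_A$ is spanned by products

$$\prod_{i\in A}\varphi_i(v_i,pa_i),\qquad\text{with }\sum_{v_i}\varphi_i=0\text{ for every }i. \tag{A.1}$$

Each such product lies in $W_A$. Conversely, $W_A$ is spanned by products $\prod_{j\in A\cup pa(A)}\alpha_j(v_j)$ in which $\alpha_j$ sums to zero for every sink $j$ of $A$. Distribute these factors as follows.

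- For a sink $j$, assign $\alpha_j$ to $j$.
- For any other $j\in A$, choose a nowhere vanishing function $\beta_j(v_j)$ with sum zero. Assign $\beta_j$ to $j$, and assign $\alpha_j/\beta_j$ to a child of $j$ in $A$.
- For $j\in pa(A)\setminus A$, assign $\alpha_j$ to a child of $j$ in $A$.

Collecting the factors assigned to each node gives (A.1). Fix a basis of such products for each $W_A$, and a spanning tree of bidirected edges for each $A$.

Expand in these bases the cumulants $\kappa_A^*$, giving their terms the label $*$. For each source $\rho$, expand the differences $\kappa_A^\rho-\kappa_A^*$, giving their terms the label $\rho$. By (4.2), a nonzero term with a source label $\rho$ has $A\cap B_\rho\ne\varnothing$.

For each nonzero term $t\prod_{i\in A}\varphi_i$, include in $U_e$ a fresh independent uniform sign $\xi_e$, for every edge $e$ of the tree of $A$. Choose real numbers $a_i$ with $|a_i|=|t|^{1/|A|}$ and $\prod_{i\in A}a_i=t$. The *contribution* of the term at $i\in A$ is

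$$a_i\,\varphi_i\prod_{e\text{ a tree edge at }i}\xi_e.$$

Let $b_i^\pi$ be the sum of the contributions at $i$, omitting those whose label $\rho$ satisfies both $\rho\ne\pi$ and $i\in B_\rho$. Then $b_i^\pi=b_i^*$ for $i\notin B_\pi$. Moreover, a term contributes at every node of its cluster in population $\pi$ exactly when its label is $*$ or $\pi$.

Each $b_i^\pi$ has mean zero and sums to zero over $v_i$. The number of terms is bounded, and their contributions tend uniformly to zero with $\varepsilon$. So $k_i^\pi=p_i^\pi+b_i^\pi$ is a positive kernel with response $p_i^\pi$ when $\varepsilon$ is small in terms of $c$.

It remains to expand $E\prod_{i\in C}k_i^\pi$. In each summand, every node supplies either its response or one contribution. If a term is used by a nonempty proper subset of its cluster, then some tree edge has exactly one endpoint using it. The sign on that edge occurs once, so the summand has mean zero.

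In every other summand, each sign that occurs does so twice. These summands correspond to partitions of $C$ into singletons and larger clusters, with one term labeled $*$ or $\pi$ chosen for each larger cluster. Summing over the choices for a cluster $A$ gives $\kappa_A^\pi$. The expectation is therefore (4.1) at the prescribed point. ∎
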